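# Rank correlation estimators with many features: the minimax rate and the exact range of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of one coefficient of the best linear ranking rule when the number of features $d$ grows with the sample size $n$, with $d\le n^{1-\varepsilon}$. We assume that one feature has a conditional density of Sobolev smoothness $s\ge1$, that the others are sub-Gaussian, and that the ranking risk grows at a definite rate along rays from its minimizer. For all sufficiently large values of the constant in these conditions, the minimax rate is
$$n^{-1/2}+\Big(\frac{d}{n\log n}\Big)^{s}.$$
It is attained in polynomial time by an estimator which uses only the ordering of the responses and does not depend on $s$. If $d=o(n^{1-1/(2s)}\log n)$, this estimator has the normal limit which the maximum rank correlation estimator has in fixed dimension. Outside this range no estimator is uniformly asymptotically normal around the true value at rate $\sqrt n$, even in the binary choice model.

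**Keywords** Ranking · Maximum rank correlation · Single-index model · Increasing dimension · Minimax rate · $U$-statistics

## 1 Introduction

### 1.1 The problem of ranking with many features

An object is described by features $X=(U,V)\in\mathbb R\times\mathbb R^d$ and by a real response $Y$, which determines its place in an ordering. We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)$. A linear ranking rule orders objects by the score $U+\theta^TV$, where the first coefficient is set to one to fix the scale. Its risk is
$$\Gamma(\theta)=\mathbb P(Y_1>Y_2,\ U_1+\theta^TV_1\le U_2+\theta^TV_2).\tag{1}$$
We want to estimate coordinates, or linear combinations of coordinates, of the minimizer $\theta_0$.

The main example is *Han's model*, in which the law of $Y$ given $X$ depends only on $T=U+\theta_0^TV$ and is stochastically increasing in $T$. It includes transformation models and the *binary choice model* $\mathbb P(Y=1\mid X)=F(T)$, where $F$ is an unknown distribution function.

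Han (1987) introduced the maximum rank correlation (MRC) estimator, which minimizes the sample version of (1). Sherman (1993) proved its asymptotic normality for fixed $d$. Exact computation is done by integer programming (Shin and Todorov 2021). Niemiro and Rejchel (2009) therefore studied a convex criterion due to Bobrowski and proved that its minimizer is asymptotically normal. Their estimator is computable by linear programming, but its target need not minimize (1).

Much less is known when $d$ grows. Fan et al. (2020) proved asymptotic normality of the MRC estimator under conditions which include $d^5=o(n)$. For smooth estimating equations the jackknife reaches dimensions of about $n^{2/3}$ (Lin et al. 2024). High-dimensional inference in single-index models is also possible for Gaussian or elliptical features (Eftekhari et al. 2021), where linear regression already has the right direction.

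These results concern particular estimators or particular designs. We ask how large $d$ can be for *any* method, and whether anything is lost by requiring the method to be rank-based and efficiently computable.

Let $\mathbf D$ denote differentiation in $\theta$. For $s\ge1$ and $K\ge1$, let $\mathcal P=\mathcal P_d(s,K)$ be the class of laws of $Z$ with the following properties.

**(A)** $\mathbb E\exp\{(a^TV)^2/K^2\}\le2$ for every unit vector $a$.

**(B)** The function $\chi(\omega)=\mathbb E[e^{\mathrm i\omega U}\mid V,Y]$ satisfies $\int(1+\omega^2)^s|\chi(\omega)|^2d\omega\le K$ almost surely.

**(C)** There is $\theta_0$ with $|\theta_0|\le1$ such that $(\theta-\theta_0)^T\mathbf D\Gamma(\theta)\ge|\theta-\theta_0|^2/K$ whenever $|\theta-\theta_0|\le2$.

Conditions (A) and (B) imply that $\Gamma$ is differentiable (Lemma 1). Condition (B) concerns a one-dimensional density, so the coordinates of $V$ may be discrete, dependent and asymmetric. Under (C), $\theta_0$ is the unique minimizer of $\Gamma$ in the unit ball. Other radii are covered by rescaling $V$. In Han's model the left side of (C) is always nonnegative, and Lemma 4 gives simple sufficient conditions for (C).

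Throughout, $\varepsilon\in(0,1/2]$ is fixed and $1\le d\le n^{1-\varepsilon}$. We prove that, for $K\ge K_0(s)$, the minimax rate for one coefficient is
$$r_n=n^{-1/2}+\Big(\frac d{n\log n}\Big)^s.\tag{2}$$
The critical dimension is thus $\sqrt n\log n$ for $s=1$ and $n^{3/4}\log n$ for $s=2$, and its exponent tends to one as $s$ grows. The upper bound does not assume Han's model. The lower bound holds within the binary choice model, with both $F$ and the law of $X$ unknown.

Thresholds relating smoothness to dimension are known for functionals of a Gaussian mean (Koltchinskii and Zhilova 2021). A logarithmic gain like the one in (2) occurs for nonsmooth functionals (Lepski et al. 1999; Cai and Low 2011). Here the functional is linear, and the second term of (2) comes from unknown functions of one variable.

### 1.2 The deconvolved rank correlation estimator

For a pair $(Z_1,Z_2)$ put
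$$\Delta=V_1-V_2,\qquad S(\theta)=U_1-U_2+\theta^T\Delta,\qquad \xi=-\frac{1}{2\pi}\mathbb I(Y_1>Y_2)\,\Delta,$$
$$g_{\theta,\Omega}(Z_1,Z_2)=\xi\int_{-\Omega}^{\Omega}e^{\mathrm i\omega S(\theta)}d\omega .$$
For a kernel $f$ and a batch of $m$ observations, let $\mathbb U_mf$ be the average of $f(Z_i,Z_j)$ over $i\ne j$. Then $\mathbb U_mg_{\theta,\Omega}$ is the gradient of a smoothed MRC criterion.

If we evaluate this gradient at a preliminary estimate, every score carries an error of order $\sqrt{d/n}$, and these errors cause bias. We remove their effect with the Poisson estimator of an exponential (see Beskos et al. 2006). If $x_1,x_2,\dots$ are independent and identically distributed with mean $x$, and $\pi_M=e^{-N}N^M/M!$, then
$$\sum_{M\ge0}\pi_M\,\mathbb E\prod_{l\le M}\Big(1+\frac{\mathrm i\omega x_l}{N}\Big)=e^{\mathrm i\omega x}.\tag{3}$$
Thus independent copies of an estimator allow us to make a Newton step from its *expectation*. Bias reduction by products of independent estimates is the idea behind higher order influence functions (Robins et al. 2008) and the estimators of Koltchinskii and Li (2023).

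Set
$$L=\log n,\quad \bar d=\max(d,n^{1/3}),\quad \rho=\sqrt{\bar d/n},\quad N=\lceil L^6\rceil,\quad J=\lceil8/\varepsilon\rceil .$$
Then $n^{-1/3}\le\rho\le n^{-\varepsilon/2}$. We take $n$ large and, dropping one observation if necessary, even. Divide the sample into a main half and an auxiliary half. Divide the auxiliary half into three nearly equal parts.

*Step 1.* Split the first part into $\lceil L^3\rceil$ batches of equal size $m$, discarding any remainder. Start at $\theta=0$. For each batch in turn, replace $\theta$ by the projection of $\theta-L^{-1}\mathbb U_mg_{\theta,1/\rho}$ on the unit ball. Call the result $\tilde\theta$.

*Step 2.* Split the second part into disjoint pairs. Let $\hat H$ be the average over these pairs of the symmetric matrix $\mathbf Dg_{\tilde\theta,\Omega}$, with $\Omega=\rho^{-1/3}$. If $\hat H$ is singular, replace it by the identity.

*Step 3.* Given vectors $\delta_1,\dots,\delta_{3N}$ and a fresh batch of size $m$, put
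$$\Omega^2=\frac{c_0Lm}{\bar d},\qquad \Pi_M(\omega)=\prod_{l\le M}\Big(1+\frac{\mathrm i\omega\,\delta_l^T\Delta}{N}\Big),\qquad f_M=\xi\int_{-\Omega}^{\Omega}e^{\mathrm i\omega S(\tilde\theta)}\Pi_M(\omega)\,d\omega,$$
$$\delta^+=\sum_{M=0}^{3N}\pi_M\Big[\frac1N\sum_{l\le M}\delta_l-\hat H^{-1}\mathbb U_mf_M\Big].\tag{4}$$
The kernels $f_M$ are real. The constant $c_0=c_0(K,\varepsilon)\in(0,1]$ is chosen in Lemma 3.

Let $m_J=n/2$ and $m_{j-1}=\lfloor m_j/(30N)\rfloor$. A correction of level $0$ is the zero vector. A correction of level $j$ is given by (4), applied to a fresh batch of size $m_j$ and to $3N$ corrections of level $j-1$ computed from disjoint data. Compute one correction $\hat\delta$ of level $J$, with the main half as its batch. The lower levels need at most $(n/2)\sum_{k\ge1}10^{-k}=n/18$ observations, which we take from the third part.

*Step 4.* Compute $\tilde\theta+\hat\delta$ again with the two halves interchanged. The average $\theta_n$ of the two results is the *deconvolved rank correlation* (DRC) estimator.

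The responses enter only through the indicators $\mathbb I(Y_i>Y_j)$, and $s$ is not used. Each integrand is a polynomial times an exponential, so the integrals have closed forms. The computation takes $O(n^2N^2+nd^2)=O(n^3)$ arithmetic operations and evaluations of elementary functions. The splitting is chosen to simplify the proofs, and we make no claim about moderate sample sizes.

## 2 Rate of convergence and asymptotic normality

Unless stated otherwise, constants $C,c>0$ depend only on $s,K,\varepsilon$. All asymptotic statements are uniform in $d\le n^{1-\varepsilon}$, in $P\in\mathcal P$ and in unit vectors $a$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm.

Let $\chi_1,\chi_2$ be the functions in (B) belonging to $Z_1,Z_2$, and put $q=\chi_1\bar\chi_2$. By (B) and the Cauchy–Schwarz inequality,
$$\int(1+\omega^2)|q|\le K,\qquad\int_{|\omega|>\Omega}|q|\le K\Omega^{-2s},\tag{5}$$
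$$\int|\chi|\le\sqrt{\pi K},\qquad\int_{|\omega|\le\Omega}|\omega\chi|\le\sqrt{2K\Omega},\qquad\int_{|\omega|>\Omega}|\chi|\le\sqrt{2K/\Omega}.\tag{6}$$

For a kernel $f$ write $f^{(1)}(Z_1)=\mathbb E[f(Z_1,Z_2)+f(Z_2,Z_1)\mid Z_1]$. For real $f$, Hoeffding's decomposition (Serfling 1980, Chap. 5) gives
$$\Big\|\mathbb U_mf-\mathbb Ef-\frac1m\sum_{i=1}^m\big(f^{(1)}(Z_i)-\mathbb Ef^{(1)}\big)\Big\|_2\le\frac{2\|f\|_2}m.\tag{7}$$

Put $A_{\theta,\Omega}=g_{\theta,\Omega}^{(1)}$. Integrating out $U_2$, we get
$$\mathbb E[g_{\theta,\Omega}(Z_1,Z_2)\mid Z_1]=\mathbb E\Big[\xi\int_{-\Omega}^{\Omega}e^{\mathrm i\omega(U_1+\theta^T\Delta)}\bar\chi_2(\omega)\,d\omega\Bigm|Z_1\Big],\tag{8}$$
and similarly for the other summand. These expressions also make sense for $\Omega=\infty$. Define
$$A=A_{\theta_0,\infty},\qquad G=\mathbb EAA^T,\qquad H=\mathbf D^2\Gamma(\theta_0).$$
By Fourier inversion, $A$ is the gradient at $\theta_0$ of the Hoeffding projection of the MRC kernel. Hence $H^{-1}GH^{-1}$ is the covariance matrix in Sherman's theorem.

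**Lemma 1** *The following hold with $C$ depending only on $K$.*

(a) *The first three derivatives of $\Gamma$ exist and have norm at most $C$ as multilinear forms. Moreover $\mathbf D\Gamma(\theta_0)=0$, $H\succeq I/K$, and*
$$|\mathbb Eg_{\theta,\Omega}-\mathbf D\Gamma(\theta)|\le C\Omega^{-2s},\qquad\|\mathbb E\,\mathbf Dg_{\theta,\Omega}-\mathbf D^2\Gamma(\theta)\|\le C/\Omega .$$

(b) *We have $\mathbb EA=0$, $\|a^Tg_{\theta,\Omega}\|_2\le C\Omega$, $\|a^TA_{\theta,\Omega}\|_4\le C$, and*
$$\|a^T(A_{\theta,\Omega}-A)\|_2\le C\big(|\theta-\theta_0|^{1/2}+\Omega^{-1/2}\big).$$

*Proof* Given $V_1,Y_1,V_2,Y_2$, the difference $U_1-U_2$ has characteristic function $q$. Differentiating its distribution function and using Fourier inversion, we obtain
$$\mathbf D\Gamma(\theta)=\mathbb E\Big[\xi\int q(\omega)e^{\mathrm i\omega\theta^T\Delta}d\omega\Big].\tag{9}$$
By (A) and (5) we may differentiate twice more under the integral, with bounded results. The vector $\mathbb Eg_{\theta,\Omega}$ is (9) restricted to $|\omega|\le\Omega$, so (5) gives both approximation bounds. The assertions about $\mathbf D\Gamma(\theta_0)$ and $H$ follow from (C) as $\theta\to\theta_0$.

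In (b), $\mathbb EA=2\mathbf D\Gamma(\theta_0)=0$ and $|a^Tg_{\theta,\Omega}|\le\Omega|a^T\Delta|$. The remaining bounds follow from (A), (6) and (8). For the last one, splitting the integral at $|\omega|=1/|x|$ shows that $\int|\chi(\omega)||e^{\mathrm i\omega x}-1|d\omega\le C|x|^{1/2}$, and we take $x=(\theta-\theta_0)^T\Delta$. □

**Theorem 1** *Let $s\ge1$ and $d\le n^{1-\varepsilon}$. There is $C=C(s,K,\varepsilon)$ such that, for every $t>0$, the DRC estimator satisfies*
$$\sup_{P\in\mathcal P}\ \sup_{|a|=1}\ \mathbb P\bigg(\Big|a^T(\theta_n-\theta_0)+\frac1n\sum_{i=1}^na^TH^{-1}A(Z_i)\Big|>C\Big(\frac d{n\log n}\Big)^s+\frac t{\sqrt n}\bigg)\longrightarrow0 .$$

The summands are centered and have bounded fourth moments. Chebyshev's inequality and Lyapunov's theorem therefore give the following result.

**Corollary 1** *Under the same conditions, $a^T(\theta_n-\theta_0)=O_P(r_n)$ uniformly. If also $d=o(n^{1-1/(2s)}\log n)$, then the Lévy distance between the law of $\sqrt n\,a^T(\theta_n-\theta_0)$ and $\mathcal N(0,a^TH^{-1}GH^{-1}a)$ tends to zero uniformly.*

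The proof of Theorem 1 needs two more lemmas. The first concerns Steps 1 and 2.

**Lemma 2** *With probability tending to one,*
$$|\tilde\theta-\theta_0|\le L^2\rho,\qquad\|\hat H-H\|\le C\rho^{1/3}.\tag{10}$$

*Proof* In Step 1 we have $m\asymp n/L^3$ and $\Omega^2=\rho^{-2}\le m$. Condition on the current point $\theta$. By Lemma 1 and (7), the estimated gradient has bias at most $C\rho^2$. Its covariance matrix has trace at most $Cd/m\le CL^3\rho^2$.

The projection does not increase the distance from $\theta_0$. Using (C) and $|\mathbf D\Gamma(\theta)|\le C|\theta-\theta_0|$, we find that for large $n$ the next point $\theta'$ satisfies
$$\mathbb E\big[|\theta'-\theta_0|^2\bigm|\theta\big]\le\Big(1-\frac1{KL}\Big)|\theta-\theta_0|^2+CL\rho^2 .$$
Hence $\mathbb E|\tilde\theta-\theta_0|^2\le e^{-L^2/K}+CL^2\rho^2$. Markov's inequality gives the first bound.

Now condition on $\tilde\theta$, and let $\Omega=\rho^{-1/3}$. The variable $a^T\mathbf Dg_{\tilde\theta,\Omega}\,a$ is bounded in absolute value by $\Omega^2(a^T\Delta)^2$, so its sub-exponential norm is at most $C\Omega^2$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points (Vershynin 2018, Sects. 2.8 and 4.4). With probability at least $1-2e^{-\bar d}$,
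$$\|\hat H-\mathbb E[\hat H\mid\tilde\theta]\|\le C\Omega^2\rho=C\rho^{1/3}.$$
By Lemma 1, the conditional mean is within $C/\Omega+C|\tilde\theta-\theta_0|$ of $H$. □

From now on we condition on values of $\tilde\theta$ and $\hat H$ satisfying (10). Then $\|\hat H^{-1}\|\le2K$ for large $n$. Put $\delta_*=\theta_0-\tilde\theta$. Fix $C_1=C_1(K)$ such that $\|H^{-1}GH^{-1}\|+1\le C_1$ throughout $\mathcal P$.

**Lemma 3** *There is $c_0=c_0(K,\varepsilon)\in(0,1]$ with the following property. Let $m\in\{m_1,\dots,m_J\}$. Suppose that $\delta_1,\dots,\delta_{3N}$ are independent and identically distributed, are independent of the batch $Z_1,\dots,Z_m$, and satisfy*
$$\mathbb E\delta_l=\mu,\qquad|\mu|\le2L^2\rho,\qquad\|\operatorname{Cov}\delta_l\|\le60C_1N/m .$$
*Then, for large $n$, the vector (4) satisfies*
$$|\mathbb E\delta^+-\delta_*|\le\rho^{1/4}|\mu-\delta_*|+C(\Omega^{-2s}+e^{-N}),\tag{11}$$
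$$\Big\|a^T(\delta^+-\mathbb E\delta^+)+\frac1m\sum_{i=1}^ma^TH^{-1}A(Z_i)\Big\|_2=o(m^{-1/2}).\tag{12}$$
*In particular, $\|\operatorname{Cov}\delta^+\|\le C_1/m$.*

*Proof* Write $\mathbb E_\delta$ and $\mathbb E_Z$ for integration over the vectors $\delta_l$ and over the observations. Since $m\ge nL^{-C}$, for every fixed $c_0$ and large $n$ we have
$$L^{-C}\rho^{-1}\le\Omega\le L^{1/2}\rho^{-1},\qquad\Omega^2/m\le L/\bar d.\tag{13}$$

*Moments of the products.* Put
$$x=\mu^T\Delta,\qquad z=1+\frac{\mathrm i\omega x}N,\qquad\eta^2=\frac{x^2}N+\frac{60C_1|\Delta|^2}m .$$
Then $\mathbb E_\delta(\delta_l^T\Delta)^2\le N\eta^2$. For $M\le3N$, independence gives
$$\mathbb E_\delta\Pi_M=z^M,\qquad1\le|z|^{2M}\le\mathbb E_\delta|\Pi_M|^2\le e^{3\omega^2\eta^2}.$$
The variance of $\Pi_M$ is therefore at most $3\omega^2\eta^2e^{3\omega^2\eta^2}$. Also $|z^M-1|\le3|\omega x||z|^M$. Thus, for $|\omega|\le\Omega$,
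$$\mathbb E_\delta|\Pi_M(\omega)-1|^2\le\omega^2\kappa^2,\qquad\text{where }\ \kappa^2=(3\eta^2+9x^2)e^{3\Omega^2\eta^2}.\tag{14}$$

We next bound $\|\kappa\|_4$. By (A), $\|3\eta^2+9x^2\|_4\le L^C\rho^2$. Since $\Omega^2|\mu|^2/N\le4/L$, condition (A) also gives $\mathbb E\exp(24\Omega^2x^2/N)\le2$ for large $n$.

A union bound over a $1/2$-net of the sphere gives $\mathbb P(|\Delta|^2>C_2(d+t))\le e^{-t}$, with $C_2=C_2(K)$. Hence $\mathbb Ee^{\lambda|\Delta|^2}\le2e^{C_2\lambda d}$ for $0\le\lambda\le1/(2C_2)$. We apply this with
$$\lambda=24\cdot60C_1\Omega^2/m=1440\,C_1c_0L/\bar d\longrightarrow0 .$$
Two applications of the Cauchy–Schwarz inequality give $\|\kappa\|_4\le\rho L^Cn^{C_3c_0}$, with $C_3=C_3(K)$. Choose $c_0\le1$ such that $C_3c_0<\varepsilon/8$. Since $\rho^{-1/4}\ge n^{\varepsilon/8}$, for large $n$ we get
$$\|\kappa\|_4\le\rho^{3/4}.\tag{15}$$

*The mean.* We have $\sum_{M\ge0}\pi_Mz^M=e^{\mathrm i\omega x}$ and
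$$\sum_{M\ge3N}\pi_M|z|^M\le2^{-3N}e^{N(2|z|-1)}\le e^{-N}e^{\omega^2x^2/N}.$$
Likewise $\sum_{M>3N}\pi_MM/N=\sum_{M\ge3N}\pi_M\le e^{-N}$. Using (5), the exponential moment of $x$ above, and Lemma 1, we obtain
$$\mathbb E\delta^+=\mu-\hat H^{-1}\mathbb Eg_{\tilde\theta+\mu,\Omega}+O(e^{-N})=\mu-\hat H^{-1}\mathbf D\Gamma(\tilde\theta+\mu)+O(\Omega^{-2s}+e^{-N}).$$
The errors here are in Euclidean norm. Moreover,
$$\mathbf D\Gamma(\tilde\theta+\mu)=H(\mu-\delta_*)+O(|\mu-\delta_*|^2).$$
Since $|\mu-\delta_*|\le3L^2\rho$ and $\|I-\hat H^{-1}H\|\le C\rho^{1/3}$, this proves (11).

*The fluctuation.* Put $b=\hat H^{-1}a$ and fix $M\le3N$. The inner product of $a$ with the $M$th bracket in (4) equals
$$-\,\mathbb U_mb^Tf_0\;-\;(\mathbb U_m-\mathbb E_Z)\,b^T(f_M-f_0)\;+\;\Phi_M,\tag{16}$$
where
$$\Phi_M=\frac1N\sum_{l\le M}a^T\delta_l-\mathbb E_Z\,b^T(f_M-f_0).$$

In the first term of (16), $f_0=g_{\tilde\theta,\Omega}$. By (7), Lemma 1(b), (10) and (13), its centered version equals $-m^{-1}\sum_ia^TH^{-1}A(Z_i)$ up to $o(m^{-1/2})$ in $L^2$.

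The second term has mean zero given the $\delta_l$. Let $f=b^T(f_M-f_0)$. Minkowski's inequality, (14) and (A) give $\|f\|_2\le C\Omega^2\|\kappa\|_4$.

Neither $\xi$ nor $\Pi_M$ depends on $U_1,U_2$. So, as in (8), passing to $f^{(1)}$ puts a factor $\chi_2$ or $\bar\chi_2$ under the integral. Jensen's and Minkowski's inequalities, together with (6) and (14), give $\|f^{(1)}\|_2\le C\Omega^{1/2}\|\kappa\|_4$.

Apply (7) conditionally on the $\delta_l$. By (13), (15) and $\rho\ge n^{-1/3}$, the second moment of the second term is at most
$$C\rho^{3/2}\Big(\frac\Omega m+\frac{\Omega^4}{m^2}\Big)\le\frac Cm\Big(L^{1/2}\rho^{1/2}+\frac{L^2\rho^{-1/2}}{\bar d}\Big)=o(1/m).$$

The third term is affine in each $\delta_l$ separately. Let $\Pi_M^{-l}$ be the product with the $l$th factor omitted. The gradient of $\Phi_M$ with respect to $\delta_l$ is
$$\frac1N\Big\{a-(\mathbb E\,\mathbf Dg_{\tilde\theta,\Omega})\,b-\mathbb E_Z[\zeta_l\Delta]\Big\},\qquad\zeta_l=b^T\xi\int_{-\Omega}^{\Omega}\mathrm i\omega\,q(\omega)e^{\mathrm i\omega\tilde\theta^T\Delta}\big(\Pi_M^{-l}(\omega)-1\big)d\omega .$$
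Since $a=\hat Hb$, Lemma 1, (10) and (13) show that $|a-(\mathbb E\,\mathbf Dg_{\tilde\theta,\Omega})b|\le C\rho^{1/3}$. Testing against unit vectors and using (A), we get $|\mathbb E_Z[\zeta_l\Delta]|^2\le C\,\mathbb E_Z\zeta_l^2$. The product $\Pi_M^{-l}$ is distributed as $\Pi_{M-1}$, so (5), (14) and (15) give $\mathbb E\zeta_l^2\le C\rho^{3/2}$.

The mean squared length of the gradient is therefore at most $C\rho^{2/3}/N^2$. By the Efron–Stein inequality,
$$\operatorname{Var}\Phi_M\le3N\cdot\frac{60C_1N}m\cdot\frac{C\rho^{2/3}}{N^2}=o(1/m).$$

These bounds are uniform in $M$, and $\sum_{M\le3N}\pi_M=1-o(1)$. Minkowski's inequality now yields (12). The covariance bound follows from (12) and the choice of $C_1$. □

*Proof (of Theorem 1)* Let $\mu_j$ be the conditional mean of a correction of level $j$, and let $e_j=|\mu_j-\delta_*|$. Denote the cutoff at level $j$ by $\Omega_j$.

We claim that $e_j\le L^2\rho$ and that the covariance matrix at level $j$ has norm at most $C_1/m_j$. This holds for $j=0$ by (10). If it holds for $j-1$, then Lemma 3 applies, because $m_{j-1}\ge m_j/(60N)$. It gives the covariance bound and
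$$e_j\le\rho^{1/4}e_{j-1}+C(\Omega_j^{-2s}+e^{-N}).$$
Since $\Omega_j^{-2s}\le\Omega_j^{-2}\le L^C\rho^2$, the claim follows for $j$.

For large $n$ we have $\Omega_{j-1}^{-2s}\le(60N)^s\Omega_j^{-2s}$ and $\rho^{1/4}(60N)^s\le1/2$. Iterating the recursion, we find
$$e_J\le\rho^{J/4}+C(\Omega_J^{-2s}+e^{-N})\le C\Big(\frac d{n\log n}\Big)^s+Cn^{-2/3}.$$
By (12) at level $J$,
$$a^T(\tilde\theta+\hat\delta-\theta_0)=-\frac2n\sum_{i\text{ in the main half}}a^TH^{-1}A(Z_i)+a^T(\mu_J-\delta_*)+o_P(n^{-1/2}).$$
This holds conditionally on any values satisfying (10), uniformly in these values. Lemma 2 removes the conditioning. Averaging with the same expansion for the interchanged halves completes the proof. □

## 3 Optimality of the rate

We first show how to verify (C). In Han's model let $p(t\mid v)$ be the conditional density of $T$ given $V=v$, and put
$$w(t,t')=\mathbb P(Y_1>Y_2\mid T_1=t,T_2=t').$$
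Stochastic monotonicity gives $w(t,t')\ge w(t',t)$ for $t\ge t'$. In the binary choice model, $w(t,t')-w(t',t)=F(t)-F(t')$.

**Lemma 4** *Assume Han's model with $|\theta_0|\le1$, conditions (A) and (B), and $\operatorname{Cov}V\succeq I/K$. Suppose that for every $R>0$ there is $c_R>0$ such that*
$$w(t,t')-w(t',t)\ge c_R(t-t')\quad\text{for }-R\le t'\le t\le R,$$
$$p(t\mid v)\ge c_R\quad\text{for }|t|\le R,\ |\theta_0^Tv|\le R .$$
*Then (C) holds with $K$ replaced by a constant depending only on $K$ and the numbers $c_R$.*

*Proof* Put $x=(\theta_0-\theta)^T\Delta$, so that $S(\theta)=T_1-T_2-x$. Differentiate (1) and average the result with the expression obtained by interchanging $Z_1$ and $Z_2$. This gives
$$(\theta-\theta_0)^T\mathbf D\Gamma(\theta)=\frac12\,\mathbb E\int x\,[w(t+x,t)-w(t,t+x)]\,p(t+x\mid V_1)\,p(t\mid V_2)\,dt .$$
The integrand is nonnegative. Let $E$ be the event that $|x|$, $|\theta_0^TV_1|$ and $|\theta_0^TV_2|$ are all at most $R-1$. Restricting to $E$ and to $0\le t\le1$, we get the lower bound $\frac12c_R^3\,\mathbb E[x^2\mathbb I(E)]$. Finally,
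$$\mathbb E[x^2\mathbb I(E)]\ge\mathbb Ex^2-\|x\|_4^2\,\mathbb P(E^c)^{1/2}\ge|\theta-\theta_0|^2/K$$
for $|\theta-\theta_0|\le2$, provided that $R=R(K)$ is large enough. □

Let $\theta_{0,1}$ be the first coordinate of $\theta_0$. Let $\mathcal P^{\rm bin}$ consist of the laws in $\mathcal P$ which follow the binary choice model with index $U+\theta_0^TV$.

**Theorem 2** *For every $s\ge1$ there are $K_0=K_0(s)$ and $c=c(s)>0$ such that, for $K\ge K_0$, $d\le n^{1-\varepsilon}$ and large $n$,*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P^{\rm bin}}\mathbb P\big(|\hat\theta-\theta_{0,1}|\ge c\,r_n\big)\ge\frac13 .$$
*The infimum is over all estimators.*

Call an estimator of $\theta_{0,1}$ *uniformly asymptotically normal* if the law of $\sqrt n(\hat\theta-\theta_{0,1})$ is within Lévy distance $o(1)$ of a centered normal law with bounded variance, uniformly over the class.

**Corollary 2** *Let $s\ge1$, $K\ge K_0(s)$ and $d=d_n\le n^{1-\varepsilon}$. For each of the classes $\mathcal P$ and $\mathcal P^{\rm bin}$:*

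(a) *a uniformly $\sqrt n$-consistent estimator of $\theta_{0,1}$ exists if and only if $d=O(n^{1-1/(2s)}\log n)$;*

(b) *a uniformly asymptotically normal estimator of $\theta_{0,1}$ exists if and only if $d=o(n^{1-1/(2s)}\log n)$.*

*Whenever such an estimator exists, the DRC estimator is one.*

In the proof, the link and the density of the features oscillate together, and the product of the oscillations imitates a nonzero coefficient. Paired perturbations of two nuisance functions were used by Robins et al. (2009). Hiding structure along an unknown Gaussian direction is an idea familiar from Diakonikolas et al. (2017). In our construction the hidden direction is the regression parameter itself. The data reveal it approximately, but not well enough to reveal the phase of the oscillations.

*Proof (of Theorem 2)* Suppose first that $d\ge n^{1/3}$.

*Two families of models.* Put $k=d-1$ and $V=(B,W)$. Let $Q$ be the law of $X$ under which $U\sim\mathcal N(0,1)$, $W\sim\mathcal N(0,I_k)$ and the symmetric sign $B$ are independent. Let $\nu$ be the uniform distribution on $\{\pm c_*/\sqrt n\}^k$, where $c_*$ is a small absolute constant. Define
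$$\tau^2=\frac{c_*^2k}n,\qquad\ell^2=\frac{\tau^2}{8\log n},\qquad\alpha=\frac{\ell^s}{10},\qquad\beta=\alpha^2\asymp\Big(\frac d{n\log n}\Big)^s .$$
For $\gamma$ in the support of $\nu$ we have $|\gamma|=\tau$. Write $T_\gamma=U+\gamma^TW$.

Let $\Lambda(t)=1/(1+e^{-t})$ and
$$F_0(t)=\frac{\Lambda(t+\beta)+\Lambda(t-\beta)}2,\qquad h(t)=\frac{\Lambda(t+\beta)-\Lambda(t-\beta)}\beta,$$
$$F(t)=F_0(t)+\alpha h(t)\cos(t/\ell).$$
We compare the following laws, with $Y\in\{0,1\}$.

- Under $P_\gamma^0$, $X$ has density $1+\alpha B\cos(T_\gamma/\ell)$ with respect to $Q$, and $\mathbb P(Y=1\mid X)=F(T_\gamma)$. Here $\theta_0=(0,\gamma)$.
- Under $P^1_\gamma$, $X\sim Q$ and $\mathbb P(Y=1\mid X)=\Lambda(T_\gamma+\beta B)$. Here $\theta_0=(\beta,\gamma)$.

The first density integrates to one because $B$ is symmetric and independent of $T_\gamma$ under $Q$.

*Both families lie in $\mathcal P^{\rm bin}$.* We use the facts that $\Lambda'=\Lambda(1-\Lambda)$, that $|\Lambda^{(j)}|\le C_j\Lambda'$ for $j\ge1$, and that the logarithms of $\Lambda$, $1-\Lambda$ and $\Lambda'$ are 1-Lipschitz. They imply
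$$F_0'\ge e^{-\beta}\Lambda',\qquad\max(h,|h'|)\le2e^\beta\Lambda'.$$
Since $\alpha/\ell\le1/10$ and $\alpha\to0$, for large $n$ we get
$$F'\ge\Lambda'/2,\qquad|F-\Lambda|\le3\alpha\,\Lambda(1-\Lambda).\tag{17}$$
In particular, $F$ is a distribution function.

The density of $X$ with respect to $Q$ lies between $1/2$ and $3/2$. This gives (A), $\operatorname{Cov}V\succeq I/2$ and $p(t\mid v)\ge\varphi(t-\theta_0^Tv)/3$, where $\varphi$ is the standard normal density.

For (B) we may replace $U$ by $T_\gamma$, since a shift depending on $V$ does not change $|\chi|$. Put $t_0=\gamma^TW$. Under $P^0_\gamma$, the density of $T_\gamma$ given $V$ and $Y=1$ is proportional to
$$\varphi(t-t_0)\,\big(1+\alpha B\cos(t/\ell)\big)\,F(t).$$
By (17), the integral of this function is at least $c\Lambda(t_0)$. The functions $F_0$, $h$ and each of their derivatives are bounded by a constant times $\Lambda(t)\le\Lambda(t_0)e^{|t-t_0|}$. The normalized density is therefore of the form
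$$u_0(t)+\alpha\sum_{1\le|j|\le2}u_j(t)e^{\mathrm ijt/\ell},$$
where each Sobolev norm of each $u_j$ is bounded uniformly in $n$ and $V$. Multiplication by $e^{\mathrm ijt/\ell}$ increases the Sobolev norm of order $s$ by a factor of at most $C\ell^{-s}$. As $\alpha\ell^{-s}=1/10$, the required bound follows.

For $Y=0$ use $1-\Lambda$ in place of $\Lambda$. For $P^1_\gamma$ the argument is the same, without the oscillating terms. Lemma 4 now gives (C). All the constants depend only on $s$, and this determines $K_0(s)$.

*The difference of the densities.* Let $p^0_\gamma,p_\gamma^1$ be the densities with respect to the product of $Q$ and counting measure. We have $F_0(t)+\frac12\beta Bh(t)=\Lambda(t+\beta B)$ and $\alpha^2\cos^2u=\frac12\beta(1+\cos2u)$. Hence
$$(p^0_\gamma-p^1_\gamma)(X,1)=\alpha\big[BF_0(T_\gamma)+h(T_\gamma)\big]\cos\frac{T_\gamma}\ell+\frac\beta2Bh(T_\gamma)\cos\frac{2T_\gamma}\ell .$$
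The difference at $y=0$ is $\alpha B\cos(T_\gamma/\ell)$ minus this expression.

So for each $y$ the difference is a sum of four terms $v(T_\gamma,B)e^{\mathrm ijT_\gamma/\ell}$, with $j\in\{\pm1,\pm2\}$. Each $v(\cdot,B)$ is real on the real line, and is analytic and bounded by an absolute constant on the strip $|\operatorname{Im}t|\le1$. Indeed, $|\Lambda|\le1$ and $|\Lambda'|\le1$ on this strip.

For each such term we claim that
$$\Big|\mathbb E_Q\,v(T_\gamma,B)\,v(T_{\gamma'},B)\,e^{\mathrm ij(\gamma-\gamma')^TW/\ell}\Big|\le C\exp\Big(-\frac{|\gamma-\gamma'|^2}{2\ell^2}\Big).\tag{18}$$
To see this, put $\lambda=|\gamma-\gamma'|/\ell$. In the Gaussian integral over the component of $W$ along $\gamma-\gamma'$, shift the contour by $\mathrm i\lambda\operatorname{sign}j$. The arguments of $v$ acquire imaginary parts of size at most $\lambda\tau\le2\tau\sqrt{8\log n}\le1$. The modulus of the normal density is multiplied by $e^{\lambda^2/2}$, and the oscillating factor gets modulus at most $e^{-\lambda^2}$. This proves (18).

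By (18) and the Cauchy–Schwarz inequality, every probability measure $\nu'$ on the support of $\nu$ satisfies
$$\Big\|\int(p^0_\gamma-p^1_\gamma)\,\nu'(d\gamma)\Big\|_1^2\le C\iint e^{-|\gamma-\gamma'|^2/(2\ell^2)}\nu'(d\gamma)\nu'(d\gamma').\tag{19}$$

*The posterior does not concentrate.* Draw $\gamma$ from $\nu$. Given $\gamma$, let $\mathcal Z$ consist of $n-1$ independent observations, a prescribed number of them from $P_\gamma^0$ and the rest from $P^1_\gamma$. Draw $\gamma'$ from the posterior $\nu(\cdot\mid\mathcal Z)$, independently of $\gamma$ given $\mathcal Z$. We show that
$$\mathbb P(|\gamma-\gamma'|\le\tau)\le e^{-k/32}.\tag{20}$$

Let $P^*$ be the law with $X\sim Q$ and $\mathbb P(Y=1\mid X)=\Lambda(U)$. By (17), the log-likelihood ratio of $P^0_\gamma$ or $P^1_\gamma$ to $P^*$ is at most $|\gamma^TW|+C\alpha$ in absolute value, with an absolute constant $C$. Since $\alpha\le\tau$, both chi-square divergences from $P^*$ are at most $C_4\tau^2$, with $C_4$ absolute.

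Consider a reference experiment in which $\mathcal Z$ is drawn from $P^*$ independently of $\gamma$, while $\gamma'$ is generated from $\mathcal Z$ by the same kernel as before. There $\gamma$ and $\gamma'$ are independent. The event in (20) is $\{\gamma^T\gamma'\ge\tau^2/2\}$, so by Hoeffding's inequality it has reference probability at most $e^{-k/8}$.

The likelihood ratio of the true experiment to the reference one has second moment at most $(1+C_4\tau^2)^n\le e^{C_4c_*^2k}$. Choose $c_*$ so that $C_4c_*^2\le1/16$. Then (20) follows from the Cauchy–Schwarz inequality.

*Replacing one observation at a time.* For $0\le i\le n$ let
$$\bar P_i=\int(P^0_\gamma)^{\otimes i}\otimes(P^1_\gamma)^{\otimes(n-i)}\,\nu(d\gamma).$$
For $i\ge1$, let $\mathcal Z$ denote all observations except the $i$th. The density of $\bar P_i-\bar P_{i-1}$ is the marginal density of $\mathcal Z$ multiplied by $\int(p^0_\gamma-p^1_\gamma)(Z_i)\,\nu(d\gamma\mid\mathcal Z)$.

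Apply (19) to the posterior, and then use Jensen's inequality and (20). Since $e^{-\tau^2/(2\ell^2)}=n^{-4}$, summation over $i$ gives
$$\|\bar P_n-\bar P_0\|_{\rm TV}\le Cn\big(n^{-4}+e^{-k/32}\big)^{1/2}\longrightarrow0.\tag{21}$$
In every component of $\bar P_n$ we have $\theta_{0,1}=0$. In every component of $\bar P_0$ we have $\theta_{0,1}=\beta$. So any estimator errs by at least $\beta/2$ with probability at least $1/2-o(1)$ under some member of $\mathcal P^{\rm bin}$.

*The parametric term.* Now let $d\ge1$ be arbitrary. Compare $P^*$ with the law having $X\sim Q$ and $\mathbb P(Y=1\mid X)=\Lambda(U+c'B/\sqrt n)$. Both lie in $\mathcal P^{\rm bin}$, and their chi-square divergence is $O(c'^2/n)$. For small $c'$, the laws of the two samples are within total variation distance $1/3$. So any estimator errs by at least $c'/(2\sqrt n)$ with probability at least $1/3$ under one of them.

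If $d<n^{1/3}$, then $r_n\le2n^{-1/2}$ and this bound suffices. Otherwise we take the larger of the two bounds. □

*Proof (of Corollary 2)* Part (a), and sufficiency in (b), follow from Corollary 1 and Theorem 2.

If the condition in (b) fails, then along a subsequence $d\ge n^{1/3}$ and $\sqrt n\beta$ is bounded away from zero. For a uniformly asymptotically normal estimator there would be $c>0$ such that, for large $n$ in this subsequence, $\mathbb P(\hat\theta<\beta/2)\ge1/2+c$ under every $P^0_\gamma$ and $\mathbb P(\hat\theta<\beta/2)\le1/2-c$ under every $P^1_\gamma$. This contradicts (21). □

Relation (21) also limits inference at very regular distributions. Let $n^{1/3}\le d\le n^{1-\varepsilon}$ and $K\ge K_0(s)$, and suppose that an interval for $\theta_{0,1}$ has coverage at least $0.95$ throughout $\mathcal P^{\rm bin}$. Under $\bar P_0$ it contains both $0$ and $\beta$ with probability at least $0.9-o(1)$. With this probability its length is therefore at least $c(d/(n\log n))^s$ under some $P^1_\gamma$, which is an ordinary logistic regression with independent features.
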